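# Secure Submodel Aggregation: Exact User-to-User Load without an Honest Majority, Order-Optimal Load with One

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure submodel aggregation lets a server add up partial model updates while hiding their values and positions. In the SESA protocol of Sami and Güler for $N$ users, a user who trains $d_i$ of the $d$ parameters sends about $Nd_i$ symbols to the other users. We determine how much user-to-user communication is needed for perfect privacy against an honest-but-curious server and $T$ colluding users, with no trusted dealer. Up to $D$ users may drop out at any time, and each link is charged for its worst-case load. The number of submodels satisfies $2\le K\le h=N-T-D$, the range in which SESA operates. If $N-D\le 2T$, $h$ divides $d$, and the field is large enough, the optimum over all interactive protocols is exactly $N(N-1)d/h$, however few submodels each user trains. If also $D=0$, we characterize exactly the feasible loads of all links. For every $T$, and large enough submodels and field, the optimum is $\Theta(N\sum_i\min\{d/h,\,d_i/\Delta\})$, where $\Delta=\max\{N-D-2T,0\}$.**

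## I. Introduction

In federated learning, users train a common model by sending local updates to a server [1]. Secure aggregation (SA) protects these updates by revealing only their sum [2]. When devices differ in capability, the weaker ones may train only part of the model, and the positions of the trained parameters must then be hidden as well.

Sami and Güler [3] proposed SESA for this setting. The model is split into $K$ submodels, of which user $i$ trains $K_i$, for a total of $d_i=K_id/K$ parameters. SESA is perfectly private and tolerates $D\le N-K-T$ dropouts. User $i$ sends $O(d_i)$ symbols online and $O(Nd_i)$ symbols offline. No lower bound is given in [3], which leaves open whether the overall cost can be proportional to what the users train.

Related protocols hide random coordinates [4], cluster identities [5], or the largest coordinates of a gradient [6]. The scheme of Tang, Zhu and Tang [6] tolerates $N-T-1$ dropouts, as full-model SA does [7], [8]. Its offline cost grows with the model dimension, and its authors suggest computational security as a remedy.

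For full-length updates and $D=0$, Yi, Zhu, Wan and Tang [10], following [9], proved that the optimal user-to-user load is $N(N-1)d/(N-T)$ for protocols with one key-distribution round and one upload. Zhu, Wan and Caire [11] treat dropouts, with key-distribution rates optimal within a factor of two. The converse of [10] needs every update to have entropy $d$, whereas a submodel update may have $K$ times less. Damgård, Larsen and Nielsen [12] showed that general secure computation incurs an overhead governed by the honest-majority margin. Their bounds concern specially constructed functions rather than sums.

In this work, we prove lower bounds for submodel aggregation that allow unlimited interaction and free communication with the server, and we match them. Let

$$h\triangleq N-T-D,\qquad \Delta\triangleq\max\{h-T,0\},\qquad \mu_i\triangleq\min\Big\{\frac dh,\frac{d_i}{\Delta}\Big\},\tag{1}$$

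with $d_i/0=\infty$. For $2\le K\le h$, in the model of Section II, our contributions are the following.

- **Exact load.** If $N-D\le 2T$, the optimal user-to-user load is exactly $N(N-1)d/h$, provided that $h\mid d$ and the field has at least $N+h$ elements. This is the load of aggregating full models, so submodel training saves no symbols on these links (Theorem 5(a)).
- **Exact region.** If $N\le 2T$, $D=0$ and the field is large, a table of link budgets is feasible exactly when every set of $h$ users carries $d$ edge-disjoint spanning trees. This region does not depend on $K_1,\dots,K_N$ (Theorem 5(b)).
- **All collusion levels.** If $d/K\ge N^2$ and the field has at least $N+h$ elements, the optimal load is $\Theta(N\sum_i\mu_i)$ with absolute constants (Theorem 6). The offline cost of user $i$ falls from SESA's $O(Nd_i)$ to $O(N\mu_i)$, which is $O(d_i)$ when $\Delta=\Omega(N)$.

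The lower bounds are the main new ingredient. The protocols are assembled from known tools, credited where they are used.

## II. Problem Formulation

**Submodel training.** We consider one training round and one layer, over a prime field $\mathbb F_p$. A vector in $\mathbb F_p^d$ consists of $K$ submodels of length $L=d/K$. The input of user $i$ is $X_i=(\mathcal K_i,\mathbf g_i)$. The selection $\mathcal K_i\subseteq[K]$ has public size $K_i\ge1$. The update $\mathbf g_i\in\mathbb F_p^d$ is arbitrary on $\mathcal K_i$ and zero elsewhere.

Selections may be restricted to a public family. We assume only that the family supports a *balanced* distribution, under which every submodel is selected with probability $K_i/K$. The shard-based selection of [3] has this property. In particular, a user can place any update on one prescribed submodel and zero on the others. Hence any $K$ users can realize any vector of $\mathbb F_p^d$ as their sum.

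**Network model.** Each user has a private link to every other user and to the server. The parties have independent, finite private randomness, and there is no trusted dealer. Up to $D$ users may drop out at any time, including before the first message. Thus $n\triangleq N-D=h+T$ users are guaranteed to remain.

A protocol may have any finite number of rounds. For each dropout pattern, the order and lengths of its messages are fixed. The server must recover

$$\mathbf z=\sum_{i\in\mathcal U}\mathbf g_i$$

without error. The set $\mathcal U$ is determined by the dropout pattern. It contains every user who never drops out and no user who is absent from the start.

**Threat model.** All parties follow the protocol. Let $P$ denote the server's randomness and messages. For a set $\mathcal T$ of users, let $V_{\mathcal T}$ consist of $P$ and the inputs, randomness and messages of $\mathcal T$. For every dropout pattern and every $|\mathcal T|\le T$, the distribution of $V_{\mathcal T}$ must depend on the inputs only through $(X_{\mathcal T},\mathbf z)$. Equivalently,

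$$I(X_{[N]};V_{\mathcal T}\mid X_{\mathcal T},\mathbf z)=0\tag{2}$$

for every input distribution, or for any one distribution of full support. This is the privacy condition of [3].

**Communication load.** Let $c_{ij}$ be the number of symbols exchanged between users $i$ and $j$, in both directions and all phases, maximized over dropout patterns. For disjoint sets, write $c(S,S')=\sum_{i\in S,j\in S'}c_{ij}$. The *user-to-user load* is

$$\Lambda\triangleq\sum_{i<j}c_{ij},$$

and $\Lambda^*$ is its minimum over all protocols. For SESA, $\Lambda$ is the offline cost $(N-1)\sum_i(d_i+K_i)$. As in [3], the distribution of the global model is not counted.

We assume $2\le K\le h$ unless stated otherwise. Entropies are in base $p$.

## III. Communication Lower Bounds

Each proof in this section considers an execution in which $D$ users are absent from the start and the other $n$ remain. We begin with a standard fact; see, e.g., [13], [14].

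**Lemma 1.** *(Rectangle property) Split the parties into groups whose initial data (inputs and randomness) are independent.*

*(a) Given any prefix of the messages between groups, the initial data remain independent. Each group's data follow the prior, restricted to the values that produce its outgoing messages from its incoming ones.*

*(b) Suppose that the groups are the server and two sets $S,S'$ of users. Then $\sum_{i\in S}\mathbf g_i$ is a function of $P$ and the messages between $S$ and $S'$.*

*Proof.* A given prefix occurs exactly when each group, on receiving its incoming messages, produces its outgoing ones. This is a product event, which proves (a). In (b), the two partial sums are therefore conditionally independent, and their total is fixed by $P$. Independent variables with a constant sum are constant. ∎

The next lemma is the key to the exact results. We show that the sum held by $h$ users stays completely hidden if the outside links of any one block of them are left unobserved. We then show that each block pays separately for this property.

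**Lemma 2.** *(Partition bound) Let $h\le T+1$ and $K\le T$. For every set $Q$ of $h$ users and every partition of $Q$ into nonempty blocks $B_1,\dots,B_m$,*

$$\sum_{r<r'}c(B_r,B_{r'})\ge(m-1)d.\tag{3}$$

*Proof.* Let the users present be $Q$ and a set $A$ of $T$ others. We call $A$ together with the server the *outside*. Put $\mathbf u=\sum_{i\in Q}\mathbf g_i$ and $\mathbf a=\sum_{i\in A}\mathbf g_i$. Both can take any value in $\mathbb F_p^d$, since $K\le\min\{h,T\}$.

*Step 1: omitting one block hides $\mathbf u$.* Fix a block $B$ and a user $j\in B$. Let $M_B$ denote the messages between $Q\setminus B$ and the outside. Privacy gives two invariances.

- $M_B$ is part of $V_A$. Its distribution therefore depends on the inputs of $Q$ only through $\mathbf u$.
- $M_B$ is part of $V_{Q\setminus\{j\}}$, and $h-1\le T$. Its distribution is therefore unchanged when the inputs of $A\cup\{j\}$ change with $\mathbf a+\mathbf g_j$ fixed.

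In particular, the distribution is a function $F(\mathbf u,\mathbf a)$.

Let $\mathbf u^{(k)}$ agree with $\mathbf u$ on submodel $k$ and vanish elsewhere. Realize $\mathbf u$ by giving $\mathbf u^{(k)}$ to user $j$ and the remaining submodels to $K-1$ other users of $Q$. The second invariance moves the update of $j$ to $A$, so

$$F(\mathbf u,\mathbf a)=F(\mathbf u-\mathbf u^{(k)},\,\mathbf a+\mathbf u^{(k)}).$$

Applying this for $k=1,\dots,K$ gives $F(\mathbf u,\mathbf a)=F(\mathbf 0,\mathbf u+\mathbf a)$.

From now on, let $\mathbf u$ and $\mathbf a$ be independent and uniform. Let $X_Q$ and $X_A$ be fixed functions of $\mathbf u$ and $\mathbf a$ that realize them. Since $\mathbf u+\mathbf a$ is independent of $\mathbf u$, so is $M_B$.

*Step 2: replacing the links between blocks by pads.* For the analysis, attach a fresh uniform pad to every symbol sent between two different blocks. Call the symbol plus its pad a *ciphertext*. The ciphertexts are jointly uniform and independent of the execution. Let $Y$ collect the pads, and put $S=(\mathbf u,Y)$. Then

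$$H(S)\le d+\sum_{r<r'}c(B_r,B_{r'}).\tag{4}$$

Define a sequence $O=(O_0,O_1,\dots)$. The entry $O_0$ is the initial data of the outside. The later entries are, in time order, the messages between $Q$ and the outside, and the ciphertexts. Let $O^B$ be the subsequence consisting of $M_B$ and all ciphertexts.

The sequence $O$ determines $\mathbf z$ and $\mathbf a$, and hence $\mathbf u$. By Step 1, $O^B$ is independent of $\mathbf u$. For every block $B$ we thus have

$$I(S;O\mid O^B)\ge I(\mathbf u;O\mid O^B)=d.\tag{5}$$

*Step 3: the contributions of the blocks add up.* Let $\iota_t=I(S;O_t\mid O_{<t})$. We have $\iota_0=0$. Also $\iota_t=0$ for messages sent by the outside, because these are functions of $O_{<t}$. Let $I_B$ be the sum of $\iota_t$ over the entries sent by block $B$. By the chain rule,

$$I(S;O)=\sum_BI_B.\tag{6}$$

Fix $B$, and suppose that $O_t$ is sent by a block $B'\ne B$. Given $S$, the inputs of $Q$ are fixed, and the ciphertexts are equivalent to the messages between blocks. Apply Lemma 1(a) conditionally on $S$, with the blocks and the outside as groups. It shows that the distribution of $O_t$ given $(S,O_{<t})$ depends only on $S$ and on the earlier entries sent or received by $B'$. All those entries lie in $O^B_{<t}$, the part of $O^B$ before time $t$. Therefore

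$$H(O_t\mid S,O^B_{<t})=H(O_t\mid S,O_{<t}).$$

Since $H(O_t\mid O^B_{<t})\ge H(O_t\mid O_{<t})$, it follows that $I(S;O_t\mid O^B_{<t})\ge\iota_t$. Every such entry $O_t$ belongs to $O^B$, so the chain rule gives

$$I(S;O^B)\ge\sum_{B'\ne B}I_{B'}.$$

Subtracting this from (6) yields $I(S;O\mid O^B)\le I_B$. With (5) and (6),

$$md\le\sum_BI_B=I(S;O)\le H(S),$$

and (4) completes the proof. ∎

The message-by-message accounting in Step 3 is in the spirit of the comparison of internal and external information cost in [15]. The next two lemmas also cover honest majorities.

**Lemma 3.** *(Single-user bound) For every user $j$ and every set $Q$ of $h-1$ other users, $c(j,Q)\ge(h-1)d_j/h$.*

*Proof.* Let the users present be $j$, $Q$, and a set $A$ of $T$ others. Fix a selection for $j$, and choose $\kappa=\min\{K_j,h-1\}$ submodels in it. Let $\mathbf g_j$ be uniform on these submodels. Let $\kappa$ users of $Q$ each place an independent uniform update on a different one of them. All other entries are zero.

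Then $\mathbf z$ is independent of $\mathbf g_j$, and by privacy so is $V_A$. By Lemma 1(b), $V_A$ and the messages between $j$ and $Q$ determine $\mathbf g_j$. Hence $c(j,Q)\ge\kappa L$. Finally, $\kappa\ge(h-1)K_j/h$ because $K_j\le h$. ∎

**Lemma 4.** *(Cut bound) Let $T\ge h/2$. For all disjoint sets $Q,C$ of users with $|Q|=h-1$ and $|C|=T+1$,*

$$c(Q,C)\ge\frac{h-1}{16}\sum_{j\in C}\mu_j.\tag{7}$$

*Proof.* Let the users present be $Q\cup C$, and put $\delta=\max\{\Delta-1,0\}$. Let $J$ consist of the $\delta$ users $i\in Q$ with the smallest $c(i,C)$. Let $A=Q\setminus J$, so that $|A|=\min\{T,h-1\}$. Put $\kappa=\min\{K,h-1,\lceil T/2\rceil\}$, which satisfies $K/4\le\kappa\le|A|$. Let $W$ consist of the $T+1-\kappa$ users of $C$ with the largest $\mu_j$. Then $\sum_{j\in W}\mu_j\ge\frac12\sum_{j\in C}\mu_j$.

Choose independent inputs as follows.

- In $A$, $\kappa$ users each place a uniform update on a different submodel in $[\kappa]$. The $\kappa$ users of $C\setminus W$ do the same.
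- Each $j\in W$ draws a balanced selection and a uniform update on $\mathcal K_j\cap[\kappa]$.
- All other selections are fixed, and all other entries are zero.

Put $\mathbf a=\sum_{i\in Q}\mathbf g_i$, which is a function of $X_A$.

*Step 1: the total leakage through $J$.* Because of the users in $C\setminus W$, the pair $(X_A,\mathbf z)$ is independent of $X_W$. By privacy, so is $V_A$. Let $E$ consist of $V_A$ and the messages between $J$ and $C$, and let $\epsilon_j=I(X_j;E)$. Since the inputs are independent,

$$\sum_{j\in W}\epsilon_j\le I(X_W;E)\le c(J,C)\le\frac{\delta}{h-1}\,c(Q,C).\tag{8}$$

*Step 2: a user with a small load must leak.* Fix $j\in W$. Let $C'=C\setminus\{j\}$ and $\mathbf v=\sum_{i\in C'}\mathbf g_i$. Let $M$ consist of $P$ and the messages between $Q$ and $C'$.

Since $\mathbf a$ is uniform on $[\kappa]$, the pair $(X_{C'},\mathbf z)$ is independent of $X_j$. Privacy against $C'$ then makes $(M,\mathbf v)$ independent of $X_j$. Also, $M$ determines $\mathbf z=\mathbf a+\mathbf v+\mathbf g_j$. Hence

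$$H(\mathbf v\mid M)=H(\mathbf v+\mathbf g_j\mid M,X_j)\le H(\mathbf v+\mathbf g_j\mid M)=H(\mathbf a\mid M)\le c(j,Q),\tag{9}$$

where the last step is Lemma 1(b) for the sets $Q$ and $C$.

Both $M$ and $\mathbf v+\mathbf g_j=\mathbf z-\mathbf a$ are functions of $E$. Thus

$$\epsilon_j\ge I(\mathbf g_j;\mathbf v+\mathbf g_j\mid M,\mathcal K_j)=H(\mathbf v+\mathbf g_j\mid M,\mathcal K_j)-H(\mathbf v\mid M).$$

Write $\mathbf v_k$ for submodel $k$ of $\mathbf v$. For a fixed selection with $\mathcal K_j\cap[\kappa]=R$, the last difference equals

$$|R|L-H(\mathbf v_R\mid\mathbf v_{[\kappa]\setminus R},M)\ \ge\ \sum_{k\in R}\big(L-H(\mathbf v_k\mid\mathbf v_{<k},M)\big).$$

Each $k\in[\kappa]$ lies in $R$ with probability $K_j/K$. Averaging and using (9),

$$\epsilon_j\ge\frac{K_j}{K}\big(\kappa L-H(\mathbf v\mid M)\big)\ge\frac{K_j}{K}\big(\kappa L-c(j,Q)\big).\tag{10}$$

*Step 3: combining the bounds.* Let $\theta_j=\min\{1,c(j,Q)/(\kappa L)\}$. Since $d\ge(h-1)\mu_j$,

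$$c(Q,C)\ge\frac\kappa K(h-1)\sum_{j\in W}\theta_j\mu_j.\tag{11}$$

By (10), $\epsilon_j\ge(1-\theta_j)(\kappa/K)d_j$. If $\delta>0$, then (8) and $d_j\ge\delta\mu_j$ give

$$c(Q,C)\ge\frac\kappa K(h-1)\sum_{j\in W}(1-\theta_j)\mu_j.\tag{12}$$

If $\delta=0$, then (8) forces every $\theta_j=1$, so (12) holds trivially. Adding (11) and (12) proves (7). ∎

Step 2 uses the privacy of an index to accumulate entropy over all submodels, an idea familiar from converses for private information retrieval [16].

## IV. Packed Submodel Aggregation

We next describe a protocol that meets these bounds up to a constant factor. It uses packed secret sharing and multiplication of shares [17], and batched generation of random sharings [18]. Shared selection indicators are used in [3], [5], and in the multi-server scheme of [19]. Each user shares either a full-length mask or a short mask with more redundancy, whichever is cheaper.

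**Sharing.** Let $p\ge N+h$, and fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_h\in\mathbb F_p$. To *$\ell$-share* a vector, cut it into consecutive groups of $\ell$ symbols. For each group, draw a uniform polynomial of degree less than $\ell+T$ that takes these symbols at $\beta_1,\dots,\beta_\ell$. User $i$ receives the values at $\alpha_i$. Any $T$ such shares are uniform and independent of the vector.

For a vector $f$ of polynomials, $\mathrm{dec}_\ell(f)$ lists the values of each component at $\beta_1,\dots,\beta_\ell$.

**Parameters.** Call user $j$ *expanded* if $\mu_j=d/h$, and *compact* otherwise. Let $\mathcal E$ be the set of expanded users. Compact users exist only if $\Delta\ge1$.

Let $\ell_2=\max\{1,\lceil\Delta/2\rceil\}$, and let $\ell_1$ be the largest multiple of $\ell_2$ not exceeding $\lceil h/2\rceil$. Then $\ell_1\ge h/4$. Pad the submodels so that $h\ell_1\mid L$. If $L\ge N^2$, this at most doubles $L$.

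For a multiple $m$ of $\ell_1$, let $\mathcal V_m$ be the space of pairs $(\Psi,\Omega)$ of vectors of polynomials of degree less than $n$, with $m/\ell_1$ and $m/\ell_2$ components. Define

$$\pi(\Psi,\Omega)=\mathrm{dec}_{\ell_1}(\Psi)+\mathrm{dec}_{\ell_2}(\Omega)\in\mathbb F_p^m,$$

and let $\mathcal Z_m$ be its kernel. Concatenation identifies $(\mathcal Z_{d/h})^h$ with $\mathcal Z_d$. If there are no compact users, $\Omega$ is omitted throughout.

**Offline.** For $s\in[K_j]$ and $k\in[K]$, let $b_{jsk}=1$ if the $s$-th submodel selected by user $j$ is $k$, and $b_{jsk}=0$ otherwise. User $j$ draws uniform masks $\mathbf r_{js}\in\mathbb F_p^L$ and distributes the following.

1. An $\ell_1$-sharing $\phi_{jsk}$ of $(b_{jsk},\dots,b_{jsk})\in\mathbb F_p^{\ell_1}$, for all $s,k$.
2. If $j$ is expanded, an $\ell_1$-sharing $\rho_{jk}$ of $\sum_sb_{jsk}\mathbf r_{js}$, for all $k$.
3. If $j$ is compact, an $\ell_2$-sharing $f_{js}$ of $\mathbf r_{js}$ and an $\ell_2$-sharing $\chi_{jsk}$ of $(b_{jsk},\dots,b_{jsk})\in\mathbb F_p^{\ell_2}$, for all $s,k$.
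4. The evaluations $Z_j(\alpha_i)$ of a uniform $Z_j\in\mathcal Z_{d/h}$.

**Online.** Once its offline messages are delivered, user $j$ uploads $\mathbf x_{js}=\mathbf g_{js}-\mathbf r_{js}$ for all $s$. Here $\mathbf g_{js}$ is the update of its $s$-th selected submodel. Let $\mathcal U$ be the set of users whose uploads arrive.

The server forms the polynomials $\xi_{js}$ of degree less than $\ell_1$ with $\mathrm{dec}_{\ell_1}(\xi_{js})=\mathbf x_{js}$. It sends $\mathcal U$ and all $\xi_{js}(\alpha_i)$, $j\in\mathcal U$, to each user $i\in\mathcal U$. For $k\in[K]$, define

$$\Psi_k=\sum_{j\in\mathcal U}\sum_s\phi_{jsk}\,\xi_{js}+\sum_{j\in\mathcal U\cap\mathcal E}\rho_{jk},\qquad \Omega_k=\sum_{j\in\mathcal U\setminus\mathcal E}\sum_s\chi_{jsk}\,f_{js}.\tag{13}$$

Let $\Phi=(\Psi,\Omega)$ be their concatenation over $k$.

To blind $\Phi$, let $\mathcal U_0$ be the first $n$ members of $\mathcal U$. Let $G$ be the polynomial of degree less than $n$, with coefficients in the vector space $\mathcal Z_{d/h}$, such that $G(\alpha_j)=Z_j$ for $j\in\mathcal U_0$. Put

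$$Z=(G(\beta_1),\dots,G(\beta_h))\in\mathcal Z_d.\tag{14}$$

Each $G(\beta_t)$ is a public linear combination of the $Z_j$. Hence user $i\in\mathcal U$ can compute $(\Phi+Z)(\alpha_i)$ from its shares, and it sends this value to the server. The server interpolates $\Phi+Z$ and outputs $\pi(\Phi+Z)$.

## V. Theoretical Analysis

We first analyze the protocol of Section IV, and then state the optimality results.

**Theorem 1.** *(Communication complexity) Let $L\ge N^2$. Offline, user $i$ sends at most $24\mu_i$ symbols to each other user. Online, it downloads $O(\sum_j\mu_j)$ symbols. It uploads $O(d_i+d/h)$ symbols if all users are expanded, and $O(d_i+d/\Delta)$ otherwise.*

*Proof.* We count after padding, which costs a factor of at most two. Note that $\mu_i\ge d_i/h\ge KK_i$, since $L\ge Kh$. Per recipient, the indicators take at most $2KK_i\le2\mu_i$ symbols. The masks take $d/\ell_1\le4\mu_i$ symbols if $i$ is expanded, and $d_i/\ell_2\le2\mu_i$ if it is compact.

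Let $\sigma$ be the length of one evaluation of an element of $\mathcal V_d$. If all users are expanded, then $\sigma\le4d/h$. Otherwise $\sigma\le6d/\Delta$, and $\mu_i\ge d/(h\Delta)$ because $K\le h$. In both cases the blinding share has length $\sigma/h\le6\mu_i$. The offline total is at most $12\mu_i$ per recipient.

Online, the upload is $d_i+\sigma$, and the download is at most $N+\sum_jd_j/\ell_1=O(\sum_j\mu_j)$. ∎

**Remark 1.** Compared with Theorem 1 of [3], the offline cost of user $i$ is smaller by a factor of order $d_i/\mu_i=\max\{hK_i/K,\Delta\}$. If $\Delta=\Omega(N)$, everything that user $i$ sends and receives totals $O(d_i+\frac1N\sum_jd_j)$. If $\Delta$ is positive but much smaller than $K$, the online upload can exceed that of SESA. The variant in Remark 2 avoids this, at a higher offline cost in that range.

**Theorem 2.** *(Computation complexity) Let $L\ge N^2$. Over both phases, user $i$ performs $O(K\sum_j\mu_j+N\mu_i\log^2N\log\log N)$ field operations. The first term is $O(NdK/h)$.*

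*Proof.* The sharings and (14) require $O(\mu_i)$ interpolations and multipoint evaluations of size $O(N)$. Each takes $O(N\log^2N\log\log N)$ operations [20]. In (13), each of the $O(\sum_j\mu_j)$ symbols of the evaluations of $\xi_{js}$, $f_{js}$ and $\rho_{jk}$ is used at most $K$ times. ∎

**Theorem 3.** *(Dropout tolerance) For every $D\le N-T-1$ and every $K$, including $K>h$, the server recovers $\mathbf z$.*

*Proof.* We have $\deg\Psi_k\le2\ell_1+T-2\le n-1$. If compact users exist, then $n=2T+\Delta$ and $\deg\Omega_k\le2(\ell_2+T-1)\le n-1$. Thus $\Phi+Z\in\mathcal V_d$, and any $n$ responses determine it. By (13), submodel $k$ of $\pi(\Phi+Z)=\pi(\Phi)$ is

$$\sum_{j\in\mathcal U}\sum_sb_{jsk}(\mathbf x_{js}+\mathbf r_{js}),$$

which is submodel $k$ of $\mathbf z$. ∎

**Theorem 4.** *(Privacy) Under the conditions of Theorem 3, the protocol satisfies (2).*

*Proof.* Fix a dropout pattern and a coalition $\mathcal T$. Choose a set $\mathcal H_0\subseteq\mathcal U_0\setminus\mathcal T$ of size $h$. Let $V'$ consist of:

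- the coalition's inputs and randomness;
- its shares of all indicators and masks;
- all $\mathbf x_{js}$, including those of dropped users;
- all $Z_j$ with $j\notin\mathcal H_0$.

For fixed inputs and masks, the shares from honest users are uniform. The masks in turn make the honest $\mathbf x_{js}$ uniform. So the distribution of $V'$ depends only on $X_{\mathcal T}$.

The polynomial $G$ is determined by its $T$ values indexed by $\mathcal U_0\setminus\mathcal H_0$ and any $h$ further values. Given $V'$, the tuples $(Z_j)_{j\in\mathcal H_0}$ and $Z$ are therefore in bijection. Hence $Z$ is uniform on $\mathcal Z_d$, independently of the inputs, $V'$ and $\Phi$. Given the inputs and $V'$, the sum $\Phi+Z$ is then uniform on $\pi^{-1}(\mathbf z)$.

Finally, $(V',\Phi+Z)$ determines $V_{\mathcal T}$. Indeed, for $i\in\mathcal T$, the value $\Phi(\alpha_i)$ is a function of $V'$, so $Z(\alpha_i)$ is known. Interpolation then gives the remaining shares $Z_j(\alpha_i)$, $j\in\mathcal H_0$. ∎

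We now come to the main result. Its hypotheses $h\le T+1$ and $K\le T$ hold automatically when $N-D\le2T$.

**Theorem 5.** *(Exact optimum) Let $2\le K\le h\le T+1$ and $K\le T$. The following hold for all $K_1,\dots,K_N$.*

*(a) Every protocol satisfies*

$$\Lambda\ge\frac{N(N-1)}{N-T-D}\,d,\tag{15}$$

*and equality is attained if $h\mid d$ and $p\ge N+h$. Moreover, in every protocol, each user $j$ has $\sum_ic_{ij}\ge(N-1)d/(h-1)$.*

*(b) Let $D=0$ and $p>\binom Nh$. There is a protocol within given nonnegative integer link budgets $(c_{ij})$ if and only if they satisfy (3) for every set of $h$ users and every partition of that set.*

*Proof.* (a) Apply Lemma 2 with singleton blocks. The $\binom h2$ links inside any set of $h$ users have total load at least $(h-1)d$. Averaging over such sets shows that the mean link load is at least $2d/h$, which is (15). The partition into $\{j\}$ and $Q\setminus\{j\}$ gives $c(j,Q\setminus\{j\})\ge d$. Averaging over $Q\ni j$ gives the bound for user $j$.

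For equality, run LightSecAgg [7] on the full-length vectors $\mathbf g_j$. User $j$ $h$-shares a uniform $\mathbf r_j\in\mathbb F_p^d$ and then uploads $\mathbf g_j-\mathbf r_j$. Each remaining user returns the sum of its shares from $\mathcal U$. Any $n$ responses give $\sum_{j\in\mathcal U}\mathbf r_j$, and each link carries at most $2d/h$ symbols.

To check privacy, give the coalition all shares at $T$ evaluation points that include its own. The honest shares and uploads are uniform. The summed polynomials have degree less than $T+h$, so they are determined by those shares, the uploads and $\mathbf z$.

(b) Necessity is Lemma 2. For sufficiency, form a multigraph with $c_{ij}$ edges between $i$ and $j$, oriented arbitrarily. The endpoints of each edge $e$ exchange one uniform key symbol $k_e$. Given public vectors $\boldsymbol\gamma_e\in\mathbb F_p^d$, user $i$ uploads

$$\mathbf g_i+\sum_{e\text{ leaving }i}k_e\boldsymbol\gamma_e-\sum_{e\text{ entering }i}k_e\boldsymbol\gamma_e.$$

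The uploads sum to $\mathbf z$.

The theorem of Nash-Williams and Tutte [21], [22] states that a multigraph has $d$ edge-disjoint spanning trees if and only if every partition of its vertices into $m$ parts is crossed by at least $(m-1)d$ edges. So every set $Q$ of $h$ users carries $d$ such trees.

Consider the square matrix that maps the keys on these trees to their contributions to the uploads of $h-1$ fixed users of $Q$. Its determinant has degree at most one in each coordinate of each $\boldsymbol\gamma_e$. It is not the zero polynomial. Indeed, setting $\boldsymbol\gamma_e$ to the $t$-th unit vector on the $t$-th tree makes the matrix block diagonal, with invertible reduced incidence matrices of trees as blocks.

The product of these determinants over all $Q$ has degree at most $\binom Nh<p$ in each variable. Hence some choice of the $\boldsymbol\gamma_e$ makes all of them nonzero. With this choice, the keys inside any $Q$ generate every zero-sum tuple of masks on $Q$.

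An honest set $\mathcal H$ has at least $h\ge2$ users, and its zero-sum tuples are spanned by those of its $h$-subsets. After the coalition removes the keys it knows, the honest uploads are therefore uniform subject to having sum $\sum_{i\in\mathcal H}\mathbf g_i$. This proves privacy. ∎

The construction in (b) combines generic linear masks, as in [9], with tree packing, as in secret key generation [23].

**Remark 2.** If $h\mid L$, the load (15) is also attained with online upload $d_i+d/h$, up to an additive term independent of $d$. One uses the encoding of [3], [6] and adds the masks before sharing them.

Specifically, user $j$ distributes $h$-sharings $\rho_{jk}$ of $\sum_sb_{jsk}\mathbf r_{js}$ and $\phi_{jskt}$ of $b_{jsk}\mathbf e_t$, where $\mathbf e_t\in\mathbb F_p^h$ is the $t$-th unit vector. The server forwards each $\mathbf x_{js}$. Let $\mathbf x^{(t)}_{js}$ list the $t$-th symbols of its groups. The users return evaluations of

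$$\sum_{j\in\mathcal U}\Big(\rho_{jk}+\sum_{s,t}\mathbf x_{js}^{(t)}\phi_{jskt}\Big),\qquad k\in[K].$$

These polynomials have degree less than $n$ and encode $\mathbf z$, so correctness and privacy follow as in Theorem 5(a). This variant works for every $T$.

**Theorem 6.** *(Order optimality) For all $T,D$ with $2\le K\le h$, $L\ge N^2$ and $p\ge N+h$,*

$$\frac{N-1}{32}\sum_i\mu_i\ \le\ \Lambda^*\ \le\ 24(N-1)\sum_i\mu_i.$$

*The lower bound holds for all $L$ and $p$.*

*Proof.* The upper bound follows from Theorems 1, 3 and 4.

Suppose that $T<h/2$. Then $\Delta>h/2$, so $\mu_j\le2d_j/h$. Averaging Lemma 3 over $Q$ gives $\sum_ic_{ij}\ge(N-1)d_j/h$. Summing over $j$ gives $\Lambda\ge\frac{N-1}4\sum_j\mu_j$.

Suppose that $T\ge h/2$. Averaging (7) over all pairs $(Q,C)$ gives

$$(h-1)(T+1)\frac{\Lambda}{\binom N2}\ \ge\ \frac{h-1}{16}\cdot\frac{T+1}{N}\sum_j\mu_j,$$

which is the stated bound. ∎

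**Remark 3.** The dependence of the lower bounds on $D$ uses users who are absent from the start. If all $N$ users are guaranteed to finish the offline phase, the lower bounds still apply with $D$ set to zero. We do not claim that they are tight in that model.

## VI. Numerical Comparison

The protocols above return the same aggregate as SESA, so we compare communication only. The experiments of [3] use $N=100$, $T=50$ and $D=10$. Under the selection rule of [3], their three resource classes give $K=16$, with $K_i=16,4,1$ for $33,33,34$ users, respectively. Then $h=40$, and Theorem 5(a) applies.

Ignoring terms independent of $d$, SESA has $\Lambda=99\cdot694\,d/16\approx4294\,d$. The optimum is $247.5\,d$, about 17 times smaller. The variant in Remark 2 reaches it while lowering the online upload from $d_i+d/16$ to $d_i+d/40$. On the other hand, in every protocol, the links of a user who trains only $d/16$ parameters must be provisioned for at least $99d/39\approx2.5\,d$ symbols.

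## VII. Conclusion

We have studied the user-to-user load of perfectly private submodel aggregation in the parameter range of SESA. Without an honest majority among the guaranteed survivors, the optimal load is exactly that of full-model aggregation, under mild divisibility and field-size conditions. With an honest majority and large submodels, the possible saving is determined up to a constant factor by the margin $N-D-2T$. The exact constant for margins of two or more remains open.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[3] H. U. Sami and B. Güler, "Secure submodel aggregation for resource-aware federated learning," in *IEEE ISIT*, 2024.

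[4] H. U. Sami and B. Güler, "Secure gradient aggregation with sparsification for resource-limited federated learning," *IEEE Trans. Commun.*, vol. 72, no. 11, 2024.

[5] H. U. Sami and B. Güler, "Secure aggregation for clustered federated learning with passive adversaries," *IEEE Trans. Commun.*, 2024.

[6] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," arXiv:2606.10780, 2026.

[7] J. So *et al.*, "LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning," in *MLSys*, 2022.

[8] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[9] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, 2024.

[10] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

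[11] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743, 2026.

[12] I. Damgård, K. G. Larsen, and J. B. Nielsen, "Communication lower bounds for statistically secure MPC, with or without preprocessing," in *CRYPTO*, 2019.

[13] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, 1993.

[14] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," *IEEE Trans. Inf. Theory*, 2016.

[15] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," in *ACM STOC*, 2010.

[16] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, 2018.

[17] M. Franklin and M. Yung, "Communication complexity of secure computation," in *ACM STOC*, 1992.

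[18] I. Damgård and J. B. Nielsen, "Scalable and unconditionally secure multiparty computation," in *CRYPTO*, 2007.

[19] Z. Jia and S. A. Jafar, "X-secure T-private federated submodel learning with elastic dropout resilience," *IEEE Trans. Inf. Theory*, 2022.

[20] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[21] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[22] W. T. Tutte, "On the problem of decomposing a graph into n connected factors," *J. London Math. Soc.*, vol. 36, 1961.

[23] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, 2010.
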